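\documentclass{amsart}
\usepackage{amsmath,amssymb,bm,hyperref}

\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vB}{\bm{B}}
\newcommand{\vC}{\bm{C}}
\newcommand{\vG}{\bm{G}}
\newcommand{\vI}{\bm{I}}
\newcommand{\vP}{\bm{P}}
\newcommand{\vS}{\bm{S}}
\newcommand{\vT}{\bm{T}}
\newcommand{\vU}{\bm{U}}
\newcommand{\vV}{\bm{V}}
\newcommand{\vPi}{\bm{\Pi}}
\newcommand{\vPsi}{\bm{\Psi}}
\newcommand{\valpha}{\bm{\alpha}}
\newcommand{\vtau}{\bm{\tau}}
\newcommand{\tG}{\widetilde{\vG}}
\newcommand{\tPi}{\widetilde{\vPi}}
\newcommand{\tJ}{\widetilde{\bm{J}}_s}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
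\newcommand{\cW}{\mathcal{W}}
\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Kirchhoff imaging with polarization data]{Kirchhoff imaging with
polarization data: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Bardsley, Cassier and Guevara
Vasquez: at high frequencies, preprocessed polarization data and data with
phases give the same Kirchhoff image of a collection of point scatterers.
We do not locate or exclude stationary points. We only check, by looking
at one complex branch point, that they form a set of measure zero. A
single argument then covers every order of scattering and needs no cutoff
at the edge of the array. It also shows that the source only has to avoid
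the imaging window and its mirror image, instead of a union of cones.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
A dipole source illuminates a few small scatterers, and a planar array
records the coherency matrix of the electric field, or equivalently its
Stokes parameters. These data are quadratic in the field, so they cannot
be migrated as they are. Bardsley, Cassier and Guevara Vasquez \cite{BCG}
introduced a preprocessing that returns the projected array response plus
an error, which is as large as the response itself. Their main theorem
\cite[Theorem 1]{BCG} says that the Kirchhoff image of this error tends to
zero as the wavenumber $k$ tends to infinity.

The proof in \cite{BCG} expands the error along scattering paths and sorts
the resulting oscillatory integrals into three families. For each family,
the gradient of the phase is shown not to vanish on the array if the source
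is outside of certain cones, whose opening depends on the family. The
stationary phase method is then applied. This requires bounds on the
derivatives of the amplitudes, and the boundary terms are removed by
assuming that the amplitudes are smoothly cut off. Scattering of order
higher than two is covered in a remark.

Our starting point is that the conclusion needs much less. If the
stationary points of a phase $\phi$ have \emph{measure zero}, then
$\int f e^{\imath k\phi}\to 0$ for every integrable $f$, for the same reason
as in the Riemann--Lebesgue lemma. All the phases in the error have the
same form: a sum of two distances minus two other distances. The distance
to the source always has a plus sign, and it has a complex singularity that
the terms with a minus sign cannot cancel. So the phase is not constant,
and by analyticity its stationary points have measure zero. With this
observation the case analysis, the cone inequalities, the derivative bounds
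and the cutoff are no longer needed.

\subsection{Related work}
The theorem, the model and the splitting \eqref{eq:q} of the preprocessed
data are from \cite{BCG}, which contains the only earlier proof that we know
of. That a scattering path depends on the receiver only through its last
segment is noted in \cite[Remark 1]{BCG}. The scalar version of the theorem
is in \cite{BG}, and its proof also excludes stationary points. Chen and
Huang \cite{CH} study a similar preprocessing for full aperture acoustic
data, with sources and receivers on large circles. They do allow stationary
points: they remove a small neighborhood of them and use a van der Corput
estimate on the rest.

Neither of our two tools is new. Integration by parts combined with
density is the usual proof of the Riemann--Lebesgue lemma (for integration
by parts with a nonlinear phase see e.g.\ \cite[Chapter VIII]{Stein}).
Restricting to a line and looking at a complex branch point is how one shows
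that certain analytic functions built from multiquadrics vanish only on a
null set, see \cite{CDDSV,MSV}. Our contribution is to use these tools in
place of the stationary phase analysis of \cite{BCG}. We prove everything
that we need about them.

\subsection{Contents}
The model is recalled in section~\ref{sec:setup} and the imaging method in
section~\ref{sec:method}. The theorem and its entire proof are in
section~\ref{sec:proof}, and we close with a summary in
section~\ref{sec:summary}. Appendix~\ref{app:cond}, which is not used in the
proof, discusses the conditioning assumption that we share with \cite{BCG}.

\section{Problem setup}
\label{sec:setup}
We keep the notation of \cite{BCG}. The array and the imaging window are
\[
 \cA=[-a/2,a/2]^2\times\{0\}
 \quad\text{and}\quad
 \cW=[-b/2,b/2]^2\times[L-h/2,L+h/2],
\]
with $h<2L$, and $\vy_0=(0,0,L)$. We write $\vx_\parallel=(x_1,x_2)$, and we
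call $(x_1,x_2,-x_3)$ the \emph{mirror image} of $\vx$. The scatterers are
at distinct points $\vy_1,\ldots,\vy_N\in\cW$, and their polarizability
tensors $\valpha_1,\ldots,\valpha_N$ do not depend on $k$. The source is at
$\vx_s\notin\cA\cup\cW$. The dyadic Green function is
\begin{equation}\label{eq:green}
 \vG(\vx,\vy;k)=\frac{e^{\imath kd}}{4\pi d}
 \big[(1+m)\vI-(1+3m)\vr\vr^\top\big],
 \qquad m=\frac{\imath kd-1}{(kd)^2},
\end{equation}
where $d=|\vx-\vy|$ and $\vr=(\vx-\vy)/d$.

\subsection{The array response}
If up to $M$ scattering events are kept, the response at $\vx_r\in\cA$ is
\begin{equation}\label{eq:response}
 \vPi(\vx_r;k)=\sum_{n=1}^N\vG(\vx_r,\vy_n;k)\,\vB_n^{(M)}(k),
\end{equation}
where $\vB_n^{(0)}=\bm{0}$ and
\[
 \vB_n^{(j+1)}=\valpha_n\Big[\vG(\vy_n,\vx_s;k)
 +\sum_{l\neq n}\vG(\vy_n,\vy_l;k)\,\vB_l^{(j)}\Big].
\]
The Born approximation is the case $M=1$. We use only two facts about the
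matrices $\vB_n^{(M)}$: they do not depend on $\vx_r$, and by
\eqref{eq:green} they are bounded as $k\to\infty$.

\subsection{The polarization data}
Let $\vU_\parallel=[\ve_1,\ve_2]$, and let the columns of
$\vU_s=[\vu_1,\vu_2]$ be a real orthonormal basis of $(\vy_0-\vx_s)^\perp$.
Define the $2\times2$ matrices
\[
 \tG=\vU_\parallel^*\vG(\vx_r,\vx_s;k)\vU_s
 \quad\text{and}\quad
 \tPi=\vU_\parallel^*\vPi(\vx_r;k)\vU_s.
\]
The source has a known $2\times2$ coherency matrix $\tJ$, which is
invertible and independent of $k$. The coherency matrix measured at $\vx_r$
is
\begin{equation}\label{eq:data}
 \vPsi=(\tG+\tPi)\,\tJ\,(\tG+\tPi)^*.
\end{equation}

\section{The imaging method}
\label{sec:method}
The method of \cite{BCG} first replaces $\vPsi$ by
\[
 \vp(\vPsi)=\vU_\parallel\big[\vPsi-\tG\tJ\tG^*\big]
 \tG^{-*}\tJ^{-1}\vU_s^*.
\]
It then applies the Kirchhoff imaging function, which for a $3\times3$
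matrix field $\bm{F}$ on the array is
\begin{equation}\label{eq:km}
 \cI_{KM}[\bm{F}](\vy;k)=\int_\cA d\vx_{r,\parallel}\,
 \overline{\vG(\vx_r,\vy;k)}\,\bm{F}(\vx_r;k)\,\overline{\vG(\vx_s,\vy;k)}.
\end{equation}
Expanding \eqref{eq:data} gives
\begin{equation}\label{eq:q}
 \vp(\vPsi)=\vU_\parallel\tPi\vU_s^*+\vq,
 \qquad
 \vq=\vU_\parallel(\tG+\tPi)\,\tJ\,\tPi^*\,\tG^{-*}\tJ^{-1}\vU_s^*.
\end{equation}
As in \cite{BCG}, the inversion of $\tG$ is taken to be well conditioned,
i.e.
\begin{equation}\label{eq:cond}
 \tG^{-1}=\cO(1)\quad\text{as $k\to\infty$, uniformly on $\cA$.}
\end{equation}
This is part of the description of the method in \cite[section 3.2]{BCG},
and it enters the proof there through \cite[eq.\ (27)]{BCG}, where
amplitudes containing the factor $\tG^{-*}$ are expanded in nonnegative
powers of $1/k$. We show in appendix~\ref{app:cond} that it cannot be left
out.

\section{Kirchhoff image of the preprocessing error}
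\label{sec:proof}

\begin{theorem}\label{thm:main}
In the setting above, assume that neither $\vx_s$ nor its mirror image is
in $\cW$. Then for any number $M$ of scattering events and all $\vy\in\cW$,
\begin{equation}\label{eq:main}
 \cI_{KM}[\vp(\vPsi)](\vy;k)
 =\cI_{KM}[\vU_\parallel\tPi\vU_s^*](\vy;k)+o(1)
 \quad\text{as }k\to\infty.
\end{equation}
\end{theorem}

In \cite[Theorem 1]{BCG} the same conclusion is reached for a source
outside of
\[
 \cR(\gamma)=\bigcup_{\vx_r\in\cA}
 \big\{\vy~:~|\vx_{r,\parallel}-\vy_\parallel|\le c\gamma|\vx_r-\vy|\big\},
\]
with $\gamma=1$ for weak scattering and $\gamma=3$ for finitely many
scattering events. The constant $c$ is chosen there so that
$\cW\subset\cR(1)$.\footnote{The value given in \cite{BCG} is
$c=(a+b)/\sqrt{(2L-h)^2+(a+b)^2}$. At the heights of $\cW$ the cones then
have radius at least $(a+b)/2$, and each point of $\cW$ is within
cross-range distance $\max(b-a,0)/\sqrt2$ of $\cA$. So the inclusion holds
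for $b\le(3+2\sqrt2)a$, and in particular in the regime $b\ll a$ of
\cite{BCG}. For wider windows $c$ must be increased until it holds.
Otherwise the statement would allow $\vx_s=\vy$, where \eqref{eq:km} is
undefined.}
Since $\cR(1)\subset\cR(3)$ and $\cR(1)$ is its own mirror image,
Theorem~\ref{thm:main} contains both cases.

The proof rests on one lemma. For $\vv\in\real^3$ we denote by
$d_{\vv}(x_1,x_2)$ the distance from $(x_1,x_2,0)$ to $\vv$.

\begin{lemma}\label{lem:rl}
Let $\vs,\vz,\vz',\vz''\in\real^3$, where $\vz'$ and $\vz''$ differ from
$\vs$ and from its mirror image, and let
$\phi=d_{\vs}+d_{\vz}-d_{\vz'}-d_{\vz''}$. Then for every
$f\in L^1(\real^2)$,
\[
 \int_{\real^2}f\,e^{\imath k\phi}\to0\quad\text{as }k\to\infty.
\]
\end{lemma}

\begin{proof}
{\bf Almost no point is stationary:} Let $\vv$ be any of the four points.
On the line $x_2=u$, with $t=x_1$, we have
\[
 \partial_t d_{\vv}=\frac{t-v_1}{\sqrt{(t-w_{\vv})(t-\overline{w_{\vv}})}},
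 \qquad
 w_{\vv}=v_1+\imath\sqrt{(u-v_2)^2+v_3^2}.
\]
The equality $w_{\vv}=w_{\vs}$ means that $v_1=s_1$ and
$2u(v_2-s_2)=v_2^2+v_3^2-s_2^2-s_3^2$. Unless $\vv$ is $\vs$ or its mirror
image, this holds for at most one $u$. Hence for all but finitely many $u$,
no $w_{\vv}$ is real and $w_{\vz'},w_{\vz''}\neq w_{\vs}$.

Fix such a $u$. Continue $\partial_t\phi$ analytically from the real axis
towards $w_{\vs}$, along a segment that meets no $w_{\vv}$ before its end.
As $t\to w_{\vs}$, the term $\partial_t d_{\vs}$ blows up, while
$\partial_t d_{\vz'}$ and $\partial_t d_{\vz''}$ stay bounded. The term
$\partial_t d_{\vz}$ also stays bounded, unless $w_{\vz}=w_{\vs}$, in which
case it equals $\partial_t d_{\vs}$. Thus $\partial_t\phi$ blows up. It is
therefore not identically zero on $\real$, and being analytic it has
isolated real zeros. By Fubini's theorem, the open set
$\Omega\subset\real^2$ where the four distances and $\partial_1\phi$ are
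nonzero has full measure.

{\bf Integration by parts:} For $g\in C_c^1(\Omega)$,
\begin{equation}\label{eq:ibp}
 \int g\,e^{\imath k\phi}
 =\frac{\imath}{k}\int\partial_1\Big(\frac{g}{\partial_1\phi}\Big)
 e^{\imath k\phi}\to0.
\end{equation}
So $\limsup_{k\to\infty}|\int fe^{\imath k\phi}|\le\|f-g\|_{L^1}$. This can
be made arbitrarily small, because $C_c^1(\Omega)$ is dense in
$L^1(\Omega)=L^1(\real^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:q} we have to show that $\cI_{KM}[\vq](\vy;k)\to0$. For
$\vv\notin\cA$, formula \eqref{eq:green} gives
\[
 \vG(\vx_r,\vv;k)=e^{\imath kd_{\vv}}\big[\vC_{\vv}(\vx_r)+\cO(1/k)\big]
\]
uniformly on $\cA$, with $\vC_{\vv}$ continuous and independent of $k$. In
particular $\tG=e^{\imath kd_{\vx_s}}[\vC+\cO(1/k)]$ with
$\vC=\vU_\parallel^*\vC_{\vx_s}\vU_s$. By \eqref{eq:cond}, $|\det\tG|$ is
bounded below. Hence $\vC$ is invertible on $\cA$ and
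$\tG^{-*}=e^{\imath kd_{\vx_s}}[\vC^{-*}+\cO(1/k)]$.

In the integrand of $\cI_{KM}[\vq]$, four factors depend on $\vx_r$. Using
\eqref{eq:response}, we write under each one the exponentials it contains:
\[
 \underbrace{\overline{\vG(\vx_r,\vy;k)}}_{e^{-\imath kd_{\vy}}}
 \,\vU_\parallel\,
 \underbrace{(\tG+\tPi)}_{e^{\imath kd_{\vz}}}
 \,\tJ\,
 \underbrace{\tPi^*}_{e^{-\imath kd_{\vy_n}}}\;
 \underbrace{\tG^{-*}}_{e^{\imath kd_{\vx_s}}}
 \,\tJ^{-1}\vU_s^*\,\overline{\vG(\vx_s,\vy;k)},
\]
where $\vz\in\{\vx_s,\vy_1,\ldots,\vy_N\}$ and $1\le n\le N$. The other
factors and the matrices $\vB_n^{(M)}$ are bounded and independent of
$\vx_r$. So up to $\cO(1/k)$, each entry of $\cI_{KM}[\vq](\vy;k)$ is a
finite sum of terms
\begin{equation}\label{eq:terms}
 \beta(k)\int_\cA f\,
 e^{\imath k(d_{\vx_s}+d_{\vz}-d_{\vy_n}-d_{\vy})},
\end{equation}
with $\beta$ bounded, and $f$ continuous and independent of $k$. The points
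$\vy_n$ and $\vy$ are in $\cW$, so they differ from $\vx_s$ and from its
mirror image. By Lemma~\ref{lem:rl}, each term tends to zero.
\end{proof}

\begin{remark}
The terms \eqref{eq:terms} tend to zero one by one. Hence the theorem holds
whether the part of $\vPsi$ that is quadratic in $\tPi$ is kept or, as in the
weak scattering case of \cite{BCG}, neglected. The proof is also unchanged
if $\cA$ is any compact subset of the plane $x_3=0$, or if a bounded weight,
such as a smooth cutoff, is inserted in \eqref{eq:km}.
\end{remark}

\begin{remark}
The limit \eqref{eq:main} is uniform in $\vy\in\cW$. By compactness it is
enough to consider sequences $k_j\to\infty$ and $\vy^{(j)}\to\vy$ in $\cW$.
The bounds on $\beta$ and on the $\cO(1/k)$ terms are uniform on $\cW$. In
\eqref{eq:terms} the amplitudes converge uniformly, and the phases converge
in $C^2$ on compact subsets of the set $\Omega$ of the limiting phase. So
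one function $g$ serves in \eqref{eq:ibp} for all large $j$.
\end{remark}

\begin{remark}\label{rem:mirror}
The mirror image does have to be excluded. Note from \eqref{eq:green} that
for any source position, with $\ell=|\vy_0-\vx_s|$,
\begin{equation}\label{eq:sigma}
 \vG(\vy_0,\vx_s;k)\vU_s=\sigma\vU_s,
 \qquad \sigma=\frac{e^{\imath k\ell}}{4\pi\ell}+\cO(1/k).
\end{equation}
Take $N=1$, $\vy=\vy_1=\vy_0$, $\vx_s=(0,0,-L)$, $\vU_s=\vU_\parallel$, and
identity matrices for $\valpha_1$ and $\tJ$. Then $\vC$ is real and positive
definite, so \eqref{eq:cond} holds. By symmetry $\tPi=\sigma\tG$, and
therefore
\[
 \vU_\parallel^*\,\cI_{KM}[\vq](\vy_0;k)\,\vU_\parallel
 =(1+\sigma)\,\overline{\sigma}^{\,2}\int_\cA\vC^2+\cO(1/k).
\]
This has a nonzero limit along $k=\pi j/L$, $j\to\infty$.
\end{remark}

\section{Summary and open questions}
\label{sec:summary}
We have derived the high frequency equivalence of the two Kirchhoff images
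from a single fact: the distance to the source cannot be canceled by
distances to points of the imaging window. The cones of \cite{BCG} are not
needed for the limit \eqref{eq:main}. They do give information on its rate,
which the theorem does not address: for a source outside of the cones and
smoothly cut off amplitudes, the argument of \cite{BCG} yields decay faster
than any power of $1/k$, whereas our density argument yields no rate. It
would be useful to know the sharp rate for a source inside the cones.

\appendix
\section{The conditioning assumption}
\label{app:cond}
Here we describe the geometries for which \eqref{eq:cond} holds (compare
with \cite[appendix B]{BCG}), and we check that \eqref{eq:main} can fail
without it.

\begin{proposition}
Condition \eqref{eq:cond} holds if and only if $x_{s,3}\neq0$ and
$(\vx_r-\vx_s)\cdot(\vy_0-\vx_s)\neq0$ for all $\vx_r\in\cA$. Moreover, there
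is a configuration with $x_{s,3}=0$ and $\vx_s\notin\cR(3)$ for which $\tG$
is invertible for every $k>0$, but \eqref{eq:main} is false.
\end{proposition}

\begin{proof}
Let $d=d_{\vx_s}$, and let $\vr$ and $\vn$ be the unit vectors along
$\vx_r-\vx_s$ and $\vy_0-\vx_s$. If the columns of $\vV$ are a real
orthonormal basis of $\vr^\perp$, then
$4\pi d\,\vC=(\vU_\parallel^*\vV)(\vV^*\vU_s)$. By the Binet--Cauchy identity
this matrix has determinant $\pm(\ve_3\cdot\vr)(\vr\cdot\vn)$. The first claim
follows, since \eqref{eq:cond} is equivalent to the invertibility of $\vC$
on the compact set $\cA$.

For the second claim take $L=1$, small $a,b,h$, and
\[
 \vx_s=(0,\rho+a/2,0),\qquad \rho=\sqrt{1+a^2/4}.
\]
Then $3c<1$, so $\vx_s\notin\cR(3)$. Let $N=1$, $\vy=\vy_1=\vy_0$,
$\tJ=\vI$ and $\valpha_1=\varepsilon\vS$, where $\varepsilon>0$ and
$\vS=\ve_1\ve_2^\top+\ve_2\ve_1^\top$. Choose $\vu_1=\ve_1$, so that
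$\vT=\vU_\parallel^*\vU_s=\diag(1,\kappa)$ with $\kappa\neq0$. With
$\vtau=\ve_3\times\vr$, formula \eqref{eq:green} reads
\[
 \tG=\frac{e^{\imath kd}}{4\pi d}\,\vU_\parallel^*
 \big[(1+m)\vtau\vtau^\top-2m\,\vr\vr^\top\big]\vU_\parallel\vT.
\]
This matrix is invertible because $m$ is not real, and
\[
 \tG^{-*}=e^{\imath kd}\big[-2\pi\imath kd^2\,
 \vU_\parallel^*\vr\vr^\top\vU_\parallel\vT^{-1}+\cO(1)\big].
\]
Let $\psi=d-d_{\vy_0}$, and let $\vP$ be the orthogonal projector on
$(\vx_r-\vy_0)^\perp$. Using \eqref{eq:sigma} we find
\begin{equation}\label{eq:entry}
 \ve_1^\top\cI_{KM}[\vq]\,\vu_2
 =\varepsilon\,\overline{\sigma}^{\,2}
 \int_\cA\big(\imath kf+\cO(1)\big)e^{2\imath k\psi}
 +\varepsilon^2\sigma\overline{\sigma}^{\,2}
 \int_\cA\cO(k)\,e^{\imath k\psi},
\end{equation}
where the $\cO$ bounds hold in $C^1(\cA)$ and do not depend on
$\varepsilon$, and
\[
 f=-\frac{d}{32\pi^2\kappa\,d_{\vy_0}^2}\,
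 (\ve_1^\top\vP\vtau)\,(\vtau^\top\vU_s\vU_s^*\vS\vP\vr)\,(\vr^\top\ve_2).
\]
As $a\to0$ we have $\vr\to-\ve_2$, $\vtau\to\ve_1$,
$\vP\to\vU_\parallel\vU_\parallel^*$ and $\partial_2\psi\to-1$, uniformly on
$\cA$. So we can fix $a$ such that the real function $F=f/(2\partial_2\psi)$
is smooth and has no zeros on $\cA$.

Integrating by parts in $x_2$ shows that the second integral in
\eqref{eq:entry} is bounded, and that the $\cO(1)$ term of the first one
contributes $\cO(1/k)$. Doing so twice gives
\[
 \int_\cA\imath kf\,e^{2\imath k\psi}
 =\Big[\int_{-a/2}^{a/2}dx_1\,F\,e^{2\imath k\psi}\Big]_{x_2=-a/2}^{x_2=a/2}
 +\cO(1/k).
\]
On the edge $x_2=a/2$ we have $\psi=0$, so this edge contributes a constant
$K\neq0$. On the edge $x_2=-a/2$ we have
$\psi=\sqrt{x_1^2+(\rho+a)^2}-\sqrt{x_1^2+\rho^2}$, which is stationary only
at $x_1=0$. Its contribution tends to zero, by the second step of the proof
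of Lemma~\ref{lem:rl} in one variable. Hence \eqref{eq:entry} equals
$\varepsilon\overline{\sigma}^{\,2}(K+o(1))+\cO(\varepsilon^2)$, with the last
term uniform for large $k$. For small $\varepsilon$ this does not tend to
zero.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BCG}
P.~Bardsley, M.~Cassier and F.~Guevara Vasquez,
\emph{Imaging small polarizable scatterers with polarization data},
arXiv:1803.11443, 2018. Section and equation numbers refer to the arXiv
version.

\bibitem{BG}
P.~Bardsley and F.~Guevara Vasquez,
\emph{Kirchhoff migration without phases}, arXiv:1601.02667, 2016.

\bibitem{CDDSV}
R.~Cavoretto, F.~Dell'Accio, A.~De Rossi, A.~Sommariva and M.~Vianello,
\emph{Nonsingularity of unsymmetric Kansa matrices: random collocation by
MultiQuadrics and Inverse MultiQuadrics}, arXiv:2403.18017, 2024.

\bibitem{CH}
Z.~Chen and G.~Huang,
\emph{Phaseless imaging by reverse time migration: acoustic waves},
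arXiv:1502.00957, 2015.

\bibitem{MSV}
M.~Mohammadi, A.~Sommariva and M.~Vianello,
\emph{Unisolvence of randomized MultiQuadric Kansa collocation for
convection-diffusion with mixed boundary conditions}, arXiv:2503.00963,
2025.

\bibitem{Stein}
E.~M.~Stein,
\emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and
Oscillatory Integrals}, Princeton University Press, 1993.

\end{thebibliography}
\end{document}
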